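\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\bPhi}{\bar{\Phi}}

\title{\bf The Null Limit Of The Two-Sample Prepivot Test:\\ A Correction With An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghosh, Ayyala and Hellebuyck compare two mean vectors through the largest of $p$ Edgeworth-corrected prepivots. Their main theorem asserts an extreme value null limit whenever $\log p=o(N^2)$, where $N$ is the combined sample size. That theorem cannot be proved as stated: it is false even for independent normal coordinates. We prove the same limit when $p\to\infty$ and $p=o(N^6)$. We assume their dependence conditions, bounded standardized eighth moments, comparable sample sizes and continuously distributed roots, and we show that under these assumptions the range $p=o(N^6)$ is the largest possible. The proof consists of one truncation, Lindeberg's replacement and a normal comparison. It uses no Edgeworth expansion theorem, Cram\'er condition or moderate deviation theorem. We also obtain their consistency theorem from finite variances, with no upper bound on $p$.

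\medskip\noindent
\textit{keywords}: High dimensional mean test; Prepivoting; Extreme value limit; Lindeberg method; Self-normalization; Counterexample
\end{abstract}

\section{Introduction}

When two high dimensional mean vectors differ in only a few coordinates, it is natural to base a test on the most extreme marginal $t$-statistic. Calibrating such a test is delicate, because the maximum of $p$ statistics is governed by marginal tail probabilities of order $1/p$. These have to be approximated with a small relative error.

This question has been studied extensively. Fan et al.\ \cite{FHY} examined how many $t$-tests can be calibrated simultaneously by the normal law or the bootstrap. Liu and Shao \cite{LS} and Cai et al.\ \cite{CLX} derived extreme value limits for max-type tests of means. For one sample with bounded standardized third moments and correlations bounded away from one, Su and Zhao \cite{SZ} showed that $\log p=o(N^{1/3})$ is the exact range of Gaussian approximation for Studentized means. Jirak and Peer \cite{JP} developed Edgeworth corrections for the maximum in polynomial dimension, estimated by pooling the coordinates. Das \cite{Das} showed that the empirical bootstrap of the maximum, prepivoted or not, can fail in polynomial dimension.

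Ghosh et al.\ \cite{GAH} correct each two-sample $t$-statistic with its own sample skewness and kurtosis, as an analytic substitute for the prepivoting of Beran \cite{Beran}. The results above do not cover this statistic. The main result of \cite{GAH}, its Theorem 2.2, states a type I extreme value limit for $\log p=o(N^2)$. (We refer throughout to the arXiv version of March 2020.) Three steps of its proof are unjustified. An upper limit is exchanged with an infinite sum. An additive error $o_p(N^{-1})$ is passed unchanged through $\Phi^{-1}$, whose derivative at $1-1/p$ has order $p/\sqrt{\log p}$. Finally, joint normality is inferred from normal marginals. We know of no other proof, and we show that the statement is false.

We therefore do not prove the theorem at its stated strength. We prove it for $p\to\infty$, $p=o(N^6)$, under the assumptions of \cite{GAH} made precise in Section \ref{sec:ass}, and we show that those assumptions allow no larger range. The exponent has a simple explanation. One very large observation cannot push a corrected prepivot above $1$, because its effect on the skewness offsets its effect on the kurtosis. Two such observations of opposite signs can do so, and with eight moments they occur in a given coordinate with probability up to order $N^2\cdot N^{-4}\cdot N^{-4}=N^{-6}$.

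The general devices in the proof are known. Lindeberg's replacement with a smoothed maximum follows Chatterjee \cite{Cha} and Chernozhukov et al.\ \cite{CCK}, and the normal comparison is that of Berman \cite{Ber}; see also \cite{LLR}. Separating a large observation from an exceedance of the remaining ones is standard for self-normalized sums \cite{JSW} and is used for maxima in \cite{JP}. The steps particular to this problem are an inequality for the correction term (Lemma \ref{lem:det}) and a translation of the dependence conditions of \cite{GAH} into ordinary correlations (Lemma \ref{lem:cor}).

Section \ref{sec:meth} defines the test and states the corrected limit theorem and the consistency result. Section \ref{sec:counter} gives the counterexamples, and Section \ref{sec:disc} contains closing remarks. All proofs are in the Appendix.

\section{Methodology}\label{sec:meth}

Let $\bm X_1,\ldots,\bm X_n$ and $\bm Y_1,\ldots,\bm Y_m$ be two independent i.i.d.\ samples in $\mathbb R^p$, and put $N=n+m$. Their $i$th coordinates have means $\mu_{xi},\mu_{yi}$ and variances $\sigma^2_{xi},\sigma^2_{yi}$. The null hypothesis is $H_0:\bm\mu_x=\bm\mu_y$. The dimension and the two laws may depend on $N$, and all limits are taken as $N\to\infty$. We write $\phi$ and $\Phi$ for the standard normal density and cdf, and $\bPhi=1-\Phi$.

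\subsection{The Prepivot Statistic}

Let $\hat\sigma^2_{xi},\hat\gamma_{xi},\hat\kappa_{xi}$ be the second, third and fourth cumulants of the empirical law of $X_{1i},\ldots,X_{ni}$, and use the same notation for the second sample. The $i$th root is
\[
R_i=\frac{|\bar X_i-\bar Y_i|}{(\hat\sigma^2_{xi}/n+\hat\sigma^2_{yi}/m)^{1/2}} .
\]
With $r_x=n/N$ and $r_y=m/N$, set
\begin{gather*}
\hat\eta_1=\frac{\hat\sigma_{xi}^2}{r_x}+\frac{\hat\sigma_{yi}^2}{r_y},\quad
\hat\eta_2=\frac{\hat\gamma_{xi}}{r_x^2}-\frac{\hat\gamma_{yi}}{r_y^2},\quad
\hat\eta_3=\frac{\hat\kappa_{xi}}{r_x^3}+\frac{\hat\kappa_{yi}}{r_y^3},\quad
\hat\eta_4=\frac{\hat\sigma_{xi}^4}{r_x^3}+\frac{\hat\sigma_{yi}^4}{r_y^3},\\
\hat q_i(x)=x\left[\frac{\hat\eta_3(x^2-3)}{12\hat\eta_1^2}
-\frac{\hat\eta_2^2(x^4+2x^2-3)}{18\hat\eta_1^3}
-\frac{1}{4\hat\eta_1^2}\Bigl\{\hat\eta_4(x^2+3)+\frac{2\hat\sigma^2_{xi}\hat\sigma^2_{yi}}{r_x^2r_y^2}\Bigr\}\right].
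\end{gather*}
The prepivots and the test statistic of \cite{GAH} are
\begin{gather*}
\tilde J_i=2\Phi(R_i)-1+2N^{-1}\hat q_i(R_i)\phi(R_i),\qquad T'=\max_{i\le p}\tilde J_i,\\
T''=\{\Phi^{-1}(T')\}^2-2\log p+\log\log p .
\end{gather*}
The last formula is undefined when $T'\notin(0,1)$, and we then set $T''=+\infty$. It is convenient to work with the corrected marginal $p$-values $U_i=1-\tilde J_i$.

\subsection{Assumptions}\label{sec:ass}

Under $H_0$, let $J_i$ be the cdf of $R_i$, and put $Z_i=\Phi^{-1}\{J_i(R_i)\}$ and $\gamma_{ij}=\mathrm{corr}(Z_i,Z_j)$. The constants below do not depend on $N$ or on the coordinates.
\begin{itemize}
\item[(A1)] $0<\sigma_{xi}^2+\sigma_{yi}^2<\infty$ and $\EE(X_{1i}-\mu_{xi})^8+\EE(Y_{1i}-\mu_{yi})^8\le K(\sigma_{xi}^2+\sigma_{yi}^2)^4$.
\item[(A2$'$)] Each $R_i$ is almost surely well defined, and $J_i$ is continuous.
\item[(A3)] $n/N\to c\in(0,1)$.
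\item[(A4)] $|\gamma_{ij}|\le r_1<1$ for $i\ne j$.
\item[(A5)] $\sum_{j=1}^p\gamma_{ij}^2\le r_2$ for each $i$.
\end{itemize}
Conditions (A4) and (A5) are exactly those of \cite{GAH}. In (A3) we have specified that $0<c<1$. Condition (A2$'$) is used tacitly in \cite{GAH} to obtain $Z_i\sim N(0,1)$. Condition (A2) of that paper is Cram\'er's condition for $(X_{1i},X_{1i}^2)$ and $(Y_{1i},Y_{1i}^2)$, which we do not need.

In \cite{GAH}, (A1) bounds the raw eighth moments. That implies our version when the variances are bounded away from zero. Some standardization is unavoidable, since $T''$ is unchanged when a coordinate is rescaled; see Theorem \ref{thm:sharp}(b).

\subsection{Limiting Null Distribution And Power}

The conclusion claimed in \cite{GAH} for $\log p=o(N^2)$ is
\begin{equation}\label{eq:limit}
\PP(T''\le x)\to\exp\Bigl\{-\frac{1}{2\sqrt\pi}e^{-x/2}\Bigr\}\qquad\text{for every }x\in\mathbb R .
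\end{equation}

\begin{theorem}\label{thm:main}
Assume $H_0$, (A1), (A2$'$) and (A3)--(A5). If $p\to\infty$ and $p=o(N^6)$, then $p\min_iU_i$ converges in law to a standard exponential variable, and \eqref{eq:limit} holds.
\end{theorem}

Put $q_\alpha=-2\log(2\sqrt\pi)-2\log\log\{1/(1-\alpha)\}$. In the setting of Theorem \ref{thm:main}, the test that rejects when $T''>q_\alpha$ has asymptotic size $\alpha$. Its consistency requires much less. Define
\[
s_i^2=\sigma^2_{xi}/n+\sigma^2_{yi}/m,\qquad \psi_i=(\mu_{xi}-\mu_{yi})/s_i .
\]

\begin{theorem}\label{thm:power}
Assume (A3), that $0<s_i<\infty$ for all $i$, and that the roots are almost surely well defined. If $p\to\infty$ and $\max_i|\psi_i|/\sqrt{\log p}\to\infty$, then $\PP(T''>q_\alpha)\to1$.
\end{theorem}

The signal condition is equivalent to that of Theorem 2.3 in \cite{GAH}. No dependence condition or upper bound on $p$ is needed.

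\section{Counterexamples}\label{sec:counter}

Take any sample sizes satisfying (A3), and let $Q$ be a symmetric random variable with a density and a finite eighth moment. Let the coordinates of $\bm X_1$ be i.i.d.\ copies of $r_xQ$, and those of $\bm Y_1$ i.i.d.\ copies of $r_yQ$. The two populations coincide when $n=m$. Here $H_0$ holds, and so do (A4) and (A5), since $\gamma_{ij}=0$ for $i\neq j$. The density gives (A2$'$) and also Cram\'er's condition (A2); for the latter see \cite[Section 2.4]{Hall}.

\subsection{Normal Populations}

\begin{theorem}\label{thm:false}
Let $Q\sim N(0,1)$ and $(\log p)/N^{2/3}\to\infty$. Then $\PP(T''\le x)\to0$ for every $x$. This remains true if the coordinates with $\tilde J_i\ge1$ are left out of the maximum.
\end{theorem}

With $p=\lceil e^N\rceil$, all hypotheses of Theorem 2.2 in \cite{GAH} hold, both as printed there and in the form of Section \ref{sec:ass}. Yet the type I error tends to one. By the second assertion, this is not caused by our convention for $T'\ge 1$.

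\subsection{Sharpness Of The Dimension Range}

\begin{theorem}\label{thm:sharp}
Let $Q=Q_0+\sqrt N B$, where $Q_0\sim N(0,1)$ and $B$ are independent, and $B$ takes the values $1,-1,0$ with probabilities $\pi_N,\pi_N,1-2\pi_N$.
\begin{itemize}
\item[(a)] If $\pi_N=N^{-4}$, then (A1) holds. Whenever $\limsup p/N^6>0$, we have $\limsup\PP(T'>1)>0$, and \eqref{eq:limit} fails.
\item[(b)] If $\pi_N=N^{-1}$ and all data are divided by $\sqrt N$, then the raw eighth moments are bounded, but $\PP(T'>1)\to1$ whenever $p\to\infty$.
\end{itemize}
\end{theorem}

\section{Discussion}\label{sec:disc}

Theorems \ref{thm:main} and \ref{thm:sharp}(a) determine the admissible dimensions. For a sequence $p\to\infty$, the limit \eqref{eq:limit} holds in every null model satisfying the assumptions of Section \ref{sec:ass} if and only if $p=o(N^6)$.

The Edgeworth correction contributes nothing to this limit. It enters the proof only as an error to be controlled, and it is the source of the restriction $p=o(N^6)$. These statements are asymptotic, and they do not contradict the good finite sample size control reported in \cite{GAH}. We have not determined the exact range under lighter tails. Theorem \ref{thm:false} shows that, even under normality, it does not extend beyond $\log p=O(N^{2/3})$.

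\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Throughout, $N$ is large, and $C$ and $c_0$ denote positive constants that do not depend on $N$ or on the coordinates. We drop the index $i$ when a single coordinate is considered. We use the standard bounds $x\le\lambda(x)\le x+\min(1,1/x)$, $x\ge 0$, for $\lambda=\phi/\bPhi=-(\log\bPhi)'$.

We first rewrite the correction. Put
\[
\xi_k=\frac{X_{ki}-\mu_{xi}}{ns_i}\quad(k\le n),\qquad
\xi_{n+k}=-\frac{Y_{ki}-\mu_{yi}}{ms_i}\quad(k\le m).
\]
These variables are independent and centred, with $\sum\EE\xi_k^2=1$. Let $\bar\xi_k$ be their average over the sample containing the index $k$, and define
\[
S=\sum\xi_k,\quad D^2=\sum(\xi_k-\bar\xi_k)^2,\quad w_k=\frac{\xi_k-\bar\xi_k}{D},\quad a=\sum w_k^4,\quad b=\sum w_k^3 .
\]
Then $R=|S+\psi|/D$ and $\sum w_k^2=1$. Let $\theta=\sum_{k\le n}w_k^2$, $d=\theta^2/n+(1-\theta)^2/m$ and $f=N\theta(1-\theta)/(nm)$. With $\hat s=s_iD$, the definitions give
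\[
\hat\eta_1=N\hat s^2,\quad \hat\eta_2=N^2\hat s^3b,\quad \hat\eta_3=N^3\hat s^4(a-3d),\quad \hat\eta_4=N^3\hat s^4d,\quad
\frac{\hat\sigma_x^2\hat\sigma_y^2}{r_x^2r_y^2}=N^3\hat s^4f .
\]
Hence $U=2\bPhi(R)(1-\Delta)$, where
\begin{equation}\label{eq:Delta}
\Delta=R\lambda(R)\left[\frac{a(R^2-3)}{12}-\frac{b^2(R^4+2R^2-3)}{18}-\frac{dR^2+f}{2}\right].
\end{equation}

\begin{lemma}\label{lem:det}
Assume (A3).
\begin{itemize}
\item[(i)] $|\Delta|\le C(1+R)^6\max_kw_k^2$. In particular, $U\le C(1+R)^6e^{-R^2/2}$.
\item[(ii)] If $R^3\sum_{k\ne k_0}|w_k|^3\le1$ for some index $k_0$, then $U\ge\bPhi(R)$.
\end{itemize}
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality gives $b^2\le a$ and $1/N\le a$. Also $d+f\le C/N$ and $a\le\max w_k^2\le1$. This proves (i).

For (ii) it suffices to show that $\Delta\le1/3$. If $R^2\le3$, only the middle term of \eqref{eq:Delta} can be positive. It is positive only when $R<1$, and then it contributes at most $2\cdot3/18=1/3$. If $R^2>3$, put $t=R^2w_{k_0}^2$. The hypothesis gives $aR^4\le t^2+1$. It also gives $b^2R^6\ge t^3/2-1$, because $(x+y)^2\ge x^2/2-y^2$. Since $R^2\le R\lambda(R)\le R^2+1$,
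\[
\Delta\le\frac{aR^4}{12}-\frac{b^2R^6}{18}\le\frac{5+t^2(3-t)}{36}\le\frac14 .\qedhere
\]
\end{proof}

The next three lemmas assume the hypotheses of Theorem \ref{thm:main}, so that $\psi=0$ and $p\le N^6$. Set
\[
L=\log N,\qquad \tau=N^{-7/20},\qquad \varepsilon=N^{-1/100}.
\]
Call $\xi_k$ an \emph{outlier} if $|\xi_k|>\tau$. By (A1) and (A3), $\EE\xi_k^8\le CN^{-4}$, so
\begin{equation}\label{eq:out}
\sum_k\EE|\xi_k|^j1\{|\xi_k|>\tau\}\le CN^{-3}\tau^{j-8}=CN^{-1/5}\tau^j,\qquad j=0,1,2.
\end{equation}
Let $\xi_k'=\xi_k1\{|\xi_k|\le\tau\}$. By \eqref{eq:out}, $\sum|\EE\xi_k'|=o(\tau)$, and both $\sum\EE\xi_k'^2$ and $v^2=\sum\mathrm{Var}(\xi_k')$ equal $1+O(\tau^2)$. Define
\[
\zeta_k=(\xi'_k-\EE\xi'_k)/v,\qquad W=\sum\zeta_k .
\]
Then $\mathrm{Var}(W)=1$ and $|\zeta_k|\le3\tau$. If $W'$ is the sum of the $\zeta_k$ over any fixed set of indices, Bernstein's inequality gives $\PP(|W'|>y)\le2\exp\{-y^2/(2+2\tau y)\}$. Therefore
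\begin{equation}\label{eq:tail}
\EE|W'|^{16}\le C,\qquad \PP(|W'|>y)\le Ce^{-y^2/2}\quad(0\le y\le L).
\end{equation}

\begin{lemma}\label{lem:one}
For each coordinate, the following hold with probability at least $1-CN^{-6}$.
\begin{itemize}
\item[(i)] If there is no outlier, then $\bigl|R-|W|\bigr|\le\varepsilon$ and $\bigl|U/\{2\bPhi(|W|)\}-1\bigr|\le\varepsilon$.
\item[(ii)] In all cases, $U\ge\bPhi(|W|+7)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Omega$ be the event that there are fewer than $30$ outliers, that the sum of the $\zeta_k$ over each sample lies in $[-L,L]$, and that $|\sum\xi_k'^2-1|\le N^{-1/10}$. The first requirement fails with probability at most $(CN^{-1/5})^{30}$, by \eqref{eq:out} and independence. The second fails with probability at most $Ce^{-L^2/2}$, by \eqref{eq:tail}. The third fails with probability at most $2\exp(-N^{1/5}/2)$, by Hoeffding's inequality for summands in $[0,\tau^2]$. Thus $\PP(\Omega^c)\le CN^{-6}$.

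Work on $\Omega$, and let $M\ge0$ be the square root of the sum of the squared outliers. Their absolute values sum to at most $6M$. Hence $|W|\le 2L$, $|S-W|\le6M+\tau$, $|\bar\xi_k|\le CL(1+M)/N$, and
\[
D^2=\sum\xi_k^2-\sum\bar\xi_k^{\,2}=(1+M^2)\{1+O(N^{-1/10})\}.
\]
It follows that
\begin{equation}\label{eq:Rw}
R\le|W|+7\le 2L+7,\qquad |w_k|\le3\max(|\xi_k|,\tau).
\end{equation}
If there is no outlier, then $M=0$ and $R=|W|+O(LN^{-1/10})$. The bound on $\lambda$ gives $\bPhi(R)/\bPhi(|W|)=1+O(L^2N^{-1/10})$, and Lemma \ref{lem:det}(i) gives $\Delta=O(L^6\tau^2)$. So (i) holds on $\Omega$.

Suppose that (ii) fails on $\Omega$, and let $k_0$ maximize $|\xi_k|$. By \eqref{eq:Rw} and Lemma \ref{lem:det}(ii), $R^3\sum_{k\ne k_0}|w_k|^3>1$. The terms that are not outliers contribute at most $3\tau R^3\le1/2$. So some outlier $\xi_l$ with $l\ne k_0$ has $R|w_l|\ge 60^{-1/3}>1/4$. By \eqref{eq:Rw},
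\[
12(|W|+7)|\xi_{k_0}|\ge12(|W|+7)|\xi_l|\ge1 .
\]
For fixed $k\ne l$, the variables $\xi_k$, $\xi_l$ and $W-\zeta_k-\zeta_l$ are independent, and the last differs from $W$ by at most $1$. By Markov's inequality and \eqref{eq:tail}, a pair of indices as displayed exists with probability at most
\[
12^{16}\sum_{k\ne l}\EE\xi_k^8\;\EE\xi_l^8\;\EE(|W-\zeta_k-\zeta_l|+8)^{16}\le CN^{-6}.\qedhere
\]
\end{proof}

Let $\bm G$ be a centred normal vector with the same covariance matrix $(\rho_{ij})$ as $\bm W=(W_1,\ldots,W_p)$. Note that $\rho_{ii}=1$.

\begin{lemma}\label{lem:lind}
For all $u_1,\ldots,u_p\in(-\infty,\infty]$,
\[
\PP(|W_i|\le u_i\text{ for all }i)\le\PP(|G_i|\le u_i+\varepsilon\text{ for all }i)+\varepsilon,
\]
and the same holds with $\bm W$ and $\bm G$ exchanged.
\end{lemma}

\begin{proof}
Let $\beta=16L/\varepsilon$ and $F=e^{-H}$, where $H(\bm x)=\sum_i\sum_{\pm}\exp\{\beta(\pm x_i-u_i-\varepsilon/2)\}$. Since $e^{\beta\varepsilon/2}=N^8$ and $p\le N^6$,
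\[
1\{|x_i|\le u_i\text{ for all }i\}-N^{-1}\le F(\bm x)\le1\{|x_i|\le u_i+\varepsilon\text{ for all }i\}+N^{-1}.
\]
The $j$th derivative of $H$ in a direction $\bm y$ is bounded in absolute value by $(\beta\|\bm y\|_\infty)^jH$. So the third derivative of $F$ in that direction is bounded by
\[
(\beta\|\bm y\|_\infty)^3(H+3H^2+H^3)e^{-H}\le C\beta^3\|\bm y\|_\infty^3 .
\]
Replace the $N$ independent summands $(\zeta_{k1},\ldots,\zeta_{kp})$ of $\bm W$, one at a time, by independent centred normal vectors with the same covariances. Each original summand has maximum norm at most $3\tau$. By the normal tail bound and a union bound, the maximum norm of its replacement has third moment at most $C\tau^3L^{3/2}$. At each step the Taylor terms of order at most two have equal expectations. Hence
\[
|\EE F(\bm W)-\EE F(\bm G)|\le CN\beta^3\tau^3L^{3/2}\le CL^{9/2}N^{-1/50}=o(\varepsilon).\qedhere
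\]
\end{proof}

\begin{lemma}\label{lem:cor}
There is a constant $r<1$ such that $|\rho_{ij}|\le r$ for $i\ne j$. For each $i$, at most $C(\log p)^8$ indices $j$ satisfy $|\rho_{ij}|>(\log p)^{-2}$.
\end{lemma}

\begin{proof}
Fix $i\ne j$. By \eqref{eq:out}, Lemmas \ref{lem:one}(i) and \ref{lem:lind}, and the boundedness of $\phi$, the joint cdfs of $(R_i,R_j)$ and $(|G_i|,|G_j|)$ differ by at most $C\varepsilon$. So do their marginal cdfs.

Put $h(x)=\Phi^{-1}\{2\Phi(|x|)-1\}$, so that $h(G_i)$, like $Z_i$, is standard normal. Given $z$, choose $x$ with $J_i(x)=\Phi(z)$. Then $\{Z_i\le z\}=\{R_i\le x\}$ almost surely. The events $\{h(G_i)\le z\}$ and $\{|G_i|\le x\}$ are nested, and their probabilities differ by at most $C\varepsilon$. Hence the joint cdfs of $(Z_i,Z_j)$ and $(h(G_i),h(G_j))$ differ by at most $C\varepsilon$. Since both pairs have standard normal marginals, the difference at $(z_1,z_2)$ is also at most $\bPhi(|z_1|\vee|z_2|)$. Hoeffding's identity expresses a covariance as the integral of the joint cdf minus the product of its marginals. Writing $g(\rho_{ij})=\EE h(G_i)h(G_j)$, we obtain
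\[
|\gamma_{ij}-g(\rho_{ij})|\le\iint\{C\varepsilon\,\bPhi(|z_1|\vee|z_2|)\}^{1/2}\,dz_1\,dz_2\le C\sqrt\varepsilon .
\]

The function $h$ is even, and $h(G_i)$ has mean $0$ and variance $1$. Let $c_k$ be its coefficient on the orthonormal Hermite polynomial of degree $2k$. Mehler's formula gives $g(\rho)=\sum_{k\ge1}c_k^2\rho^{2k}$, with $\sum_{k\ge1} c_k^2=1$. Moreover $c_1=\mathrm{Cov}\{h(G_i),G_i^2\}/\sqrt2>0$, because both variables increase strictly with $|G_i|$. Thus $g$ increases continuously from $0$ to $1$ with $|\rho|$, and $g(\rho)\ge c_1^2\rho^2$.

By (A4), $g(\rho_{ij})\le(1+r_1)/2$, which proves the first claim. If $|\rho_{ij}|>(\log p)^{-2}$, then $\gamma_{ij}\ge c_1^2(\log p)^{-4}/2$, since $\log p\le6L$. The second claim now follows from (A5).
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}}:
Put $V_i=2\bPhi(|W_i|)$. We find the limit of $p\min V_i$ and then replace $V_i$ by $U_i$.

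Fix $t>0$, define $u$ by $2p\bPhi(u)=t$, and let $y=u\pm\varepsilon$. Since $u\sim\sqrt{2\log p}$ and $u\varepsilon\to0$, we have $2p\bPhi(y)\to t$ and $e^{-y^2}\le Cp^{-2}\log p$. Let $\varphi_\omega$ be the centred normal density with covariance matrix $(1-\omega)I+\omega(\rho_{ij})$, $0\le\omega<1$. It satisfies $\partial_\omega\varphi_\omega=\sum_{i<j}\rho_{ij}\partial_i\partial_j\varphi_\omega$. The integral of $\partial_i\partial_j\varphi_\omega$ over $[-y,y]^p$ is bounded in absolute value by the sum of the values of the $(i,j)$ marginal density at the four points $(\pm y,\pm y)$. Integrating in $\omega$ gives the normal comparison inequality
\[
\Bigl|\PP\bigl(\max_i|G_i|\le y\bigr)-\{1-2\bPhi(y)\}^p\Bigr|\le\frac{1}{\sqrt{1-r^2}}\sum_{i<j}|\rho_{ij}|\exp\Bigl(-\frac{y^2}{1+|\rho_{ij}|}\Bigr).
\]
The pairs with $|\rho_{ij}|\le(\log p)^{-2}$ contribute at most $Cp^2(\log p)^{-2}e^{-y^2}\le C/\log p$. By Lemma \ref{lem:cor}, the others contribute at most $C(\log p)^9p^{1-2/(1+r)}$. Both bounds tend to zero, so Lemma \ref{lem:lind} yields
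\begin{equation}\label{eq:V}
\PP\bigl(p\min_iV_i\ge t\bigr)=\PP\bigl(\max_i|W_i|\le u\bigr)\to e^{-t}.
\end{equation}

Now let $z=\sqrt{2\log p}\le\sqrt{12L}$. By \eqref{eq:out} and \eqref{eq:tail}, the probability that a given coordinate has both an outlier and $|W|>z-8$ is at most
\[
\sum_k\PP(|\xi_k|>\tau)\,\PP(|W-\zeta_k|>z-9)\le CN^{-1/5}e^{9z}/p=o(1/p).
\]
The exceptional event of Lemma \ref{lem:one} also has probability $o(1/p)$, because $p=o(N^6)$. Hence, with probability tending to one, every coordinate satisfies
\[
|U_i/V_i-1|\le\varepsilon\qquad\text{or}\qquad\min(U_i,V_i)\ge\bPhi(z-1).
\]
Since $p\bPhi(z-1)\to\infty$, \eqref{eq:V} shows that $p\min_iU_i$ has a standard exponential limit.

Finally, put $y_x=(x+2\log p-\log\log p)^{1/2}$. Then
\begin{equation}\label{eq:T}
\{T''\le x\}=\bigl\{\bPhi(y_x)\le\min_iU_i\le\Phi(y_x)\bigr\},\qquad p\bPhi(y_x)\to\frac{e^{-x/2}}{2\sqrt\pi}.
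\end{equation}
As $p\Phi(y_x)\to\infty$, this gives \eqref{eq:limit}.\qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:power}}:
Take a coordinate that maximizes $|\psi_i|$. There $R\ge(|\psi|-|S|)/D$, with $\EE S^2=1$ and $\EE D^2\le1$. Hence $R\ge2\sqrt{\log p}$ with probability tending to one. On that event Lemma \ref{lem:det}(i) gives $U\le Ce^{-R^2/3}\le Cp^{-4/3}$. The conclusion follows from \eqref{eq:T}, which requires only $p\to\infty$.\qed

\bigskip
In the models of Section \ref{sec:counter}, the $\xi_k$ are a common positive multiple of i.i.d.\ copies of $Q/\sqrt N$. That factor affects neither $R$ nor the $w_k$, so we take it to be $1$.

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:false}}:
For normal data, $S\sim N(0,1)$, $ND^2\sim\chi^2_{N-2}$ and $(w_1,\ldots,w_N)$ are independent. So $S/D$ is independent of $a$ and has density $k_N(1+x^2/N)^{-(N-1)/2}$, where $k_N\to(2\pi)^{-1/2}$. Also $Na\to3$ in probability, by the law of large numbers.

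Let $z=\sqrt{2\log p}$ and $y=z+2$, and let $A_i$ be the event that $R>z+1$ and $a\le6/N$ in coordinate $i$. Integrating the density over $[z+1,y]$ gives $\PP(A_i)\ge c_0(1+y^2/N)^{-N/2}$. Since $\log(1+x)\le x-x^2/(2+2x)$ for $x\ge0$, and $y^3/N\to\infty$,
\[
\log\{p\PP(A_i)\}\ge\frac{y^4}{4(N+y^2)}-2y-C\to\infty .
\]
The $A_i$ are independent, so at least one of them occurs with probability tending to one. On $A_i$ we have $R>1$ and $d\ge1/N\ge a/6$, so $\Delta<0$ by \eqref{eq:Delta}. Together with Lemma \ref{lem:det}(i), this gives
\[
0<U_i\le Cz^6e^{-(z+1)^2/2}=o(1/p).
\]
Both assertions follow from \eqref{eq:T}.\qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:sharp}}:
The moment assertions follow from $\mathrm{Var}(Q)\ge1$ and $\EE Q^8\le C(1+N^4\pi_N)$.

In a given coordinate, consider the event that one of the $N$ copies of $B$ equals $1$, one equals $-1$, and the rest vanish. As $\pi_N\le1/N$, its probability is
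\[
N(N-1)\pi_N^2(1-2\pi_N)^{N-2}\ge c_0(N\pi_N)^2 .
\]
Conditionally on this event, $S\sim N(0,1)$. The two marked $\xi_k$ tend to $1$ and $-1$, the others are i.i.d.\ $N(0,1/N)$, and the two averages $\bar\xi_k$ are $O_p(1/N)$. So $D^2\to3$, $a\to2/9$ and $b\to0$ in probability, while $d+f\to0$. If in addition $7\le S\le8$, then, outside an event of conditional probability $o(1)$, we have $4\le R\le5$, and \eqref{eq:Delta} gives
\[
\Delta\ge16\cdot\frac29\cdot\frac{13}{12}-o(1)>1 .
\]
Thus $\PP(U_i<0)\ge c_0(N\pi_N)^2$, with a smaller $c_0$. By independence of the coordinates,
\[
\PP(T'>1)\ge1-\exp(-c_0\,pN^2\pi_N^2).
\]
Taking $\pi_N=N^{-1}$ proves (b). Taking $\pi_N=N^{-4}$ proves (a), since $\PP(T''\le x)\le1-\PP(T'>1)$ for every $x$, whereas the limit in \eqref{eq:limit} tends to $1$ as $x\to\infty$.\qed

\end{document}
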